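# The Granger F-Test with Many Lags: A Threshold at $T^{4/5}$ for Short-Memory Series

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard test of Granger causality compares two least squares fits with $L$ lags of $n$ series of length $T$. It can be computed whenever $T/L>n+1$, but its classical justification needs $L=o(T^{1/3})$. We locate the point at which it fails. Consider stationary series with exponentially decaying covariances and a spectrum bounded below, a fixed number of candidate causes, and $L$ growing faster than every power of $\log T$. In the range $nL\le T^{1-\delta}$, the F-test has its nominal asymptotic level if and only if $L=o(T^{4/5})$. This holds for Gaussian series with growing $n$ and no sparsity, and for any fixed non-Gaussian process with summable cumulants of all orders. The statistic has a bias of about $-(L/T)^2/3$ that does not depend on the dynamics, so critical values taken from white noise are valid throughout this range. For a fixed number of Gaussian series we follow the bias until $L$ is a small constant fraction of $T$. There the test misses some fixed nonzero causal effects with probability tending to one.

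## 1 Introduction

Recordings of neural activity, climate variables and social media traffic are routinely searched for Granger causality [11]. One series is said to cause another if its past improves the prediction of the other. The analyst seldom knows the delay of the effect and therefore includes many lags. A delay of one second in a signal sampled at one kilohertz already spans a thousand of them.

Many lags create two difficulties: (i) the number of tested coefficients grows with the sample, and (ii) the design matrix consists of shifted copies of the same series, including the response. Its rows are neither independent nor exogenous.

Spirtes et al. [21, ch. 12] list the reliability of such regression tests, when the parameters are about as numerous as the observations, among the open problems of causal discovery. Bahadori and Liu [2] took up this problem. They placed the boundary between consistency and inconsistency of the significance test at $T/L=n+1$, and warned that a large lag can carry a system across it. Their positive argument uses fixed-dimensional asymptotic normality, and their negative argument uses a design with independent entries. Neither accounts for the shifts in the design.

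In this paper we analyze the actual lagged design, for the usual F form of the test with $q$ candidate causes. Under the assumptions of Section 2, with $nL\le T^{1-\delta}$, we show that in the absence of causality

$$F=1-\Big(\frac13+o(1)\Big)\frac{L^2}{T^2}+\sqrt{\frac{2}{qL}}\,Z_T,\qquad Z_T\Rightarrow\mathcal N(0,1).$$

The bias overtakes the noise at $L\asymp T^{4/5}$, whatever the dynamics. Beyond this point the level of the test tends to zero. Calibration against white noise restores it.

Next we let $L$ be a small constant fraction of $T$, for a fixed number of Gaussian series. The test then misses effects whose strength, in Geweke's measure, is below approximately $q(L/T)^3/3$. Hence no fixed lower bound on $T/L$, however large, ensures that the F-test is consistent.

Section 2 gives the setting and reviews earlier work. Sections 3 and 4 treat the level and the consistency of the test, and Section 5 lists what remains open. The longer proofs are in the supplementary materials.

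## 2 Preliminaries and Related Work

We observe a zero-mean stationary process $X=(X_1,\dots,X_n)$ at times $1-L,\dots,N$, where $N=T-L$. Write

$$c=L/N,\qquad y=nc.$$

The target is $X_1$. The candidate causes are the last $q$ series, where $q<n$ is fixed. Let $X^{(1)}=X$, and let $X^{(0)}$ consist of the first $n-q$ series. Their dimensions are $n_1=n$ and $n_0=n-q$.

Let $\sigma_j^2$ be the mean squared error of the best linear prediction of $X_1(t)$ from the whole past of $X^{(j)}$. Geweke's measure of causality [10] is $\mathcal G=\log(\sigma_0^2/\sigma_1^2)$, and the null hypothesis is $\mathcal G=0$. Under the null, the candidates may still respond to the target and drive the other series.

Let $\mathrm{RSS}_j$ be the residual sum of squares from regressing $X_1(t)$, $1\le t\le N$, on $L$ lags of $X^{(j)}$, without intercept. The *F-test* at level $\alpha\in(0,1)$ rejects when

$$F=\frac{(\mathrm{RSS}_0-\mathrm{RSS}_1)/(qL)}{\mathrm{RSS}_1/(N-nL)}\tag{2.1}$$

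exceeds the upper $\alpha$ quantile of the $F_{qL,\,N-nL}$ distribution. Two assumptions are in force throughout.

**Assumption 2.1.** *For a constant $\Lambda$, the autocovariance matrices satisfy $\|\Gamma(h)\|\le\Lambda e^{-|h|/\Lambda}$ in operator norm, and $\sum_h\Gamma(h)e^{-ih\omega}\succeq\Lambda^{-1}I$ for all $\omega$. The lag $L$ grows faster than every power of $\log T$.*

**Assumption 2.2.** *One of the following holds.*

- *(G) $X$ is Gaussian. Its dimension and law may change with $T$.*
- *(NG) $X$ is strictly stationary, its law does not depend on $T$, all its moments are finite, and for every order $r$ and all indices, $\sum_{t_2,\dots,t_r}|\mathrm{cum}(X_{i_1}(0),X_{i_2}(t_2),\dots,X_{i_r}(t_r))|<\infty$.*

These cover any stable VAR with nonsingular i.i.d. innovations having all moments. They also cover any subset of its series, so hidden series are allowed. We write $\tilde O(\cdot)$ for a bound that holds up to a fixed power of $\log T$.

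The classical theory of long autoregressions [3, 16], and the causality tests built on it [17], work with $L=o(T^{1/3})$. Gupta and Seo [12] test a growing number of restrictions under weaker moment conditions than ours, and also require $L^3=o(T)$ for autoregressions. Hong [14] allows many lags in a sum of squared residual cross-correlations. That statistic resembles the first term of our expansion and does not involve inverting the lagged Gram matrix.

F-tests with proportionally many regressors are understood for independent observations [1, 8]. Mikusheva and Sølvsten [18] show that feedback can bias least squares when there are many autocorrelated regressors. Broersen [6] gives empirical formulas for the residual variance of long scalar autoregressions. Onatski and Kargin [20] prove that the smallest eigenvalue of the normalized lagged Gram matrix of white noise tends to zero when $L$ is proportional to $T$. This is the main obstacle in Section 4.

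Our moment calculations combine the genus expansion of random matrix theory [19] with polytope volumes of the kind introduced for Toeplitz matrices in [7, 13].

## 3 The level of the significance test with many lags

We begin by expanding the residual sum of squares. Let $\mathcal H$ be the closed span of the variables $X_i(t)$, with covariance as inner product. Let $S$ be the lag operator and put $u(t)=S^{-t}u$ for $u\in\mathcal H$. Define the sampling error $\Delta$ by

$$\langle u,\Delta v\rangle=\frac1N\sum_{t=1}^Nu(t)v(t)-\langle u,v\rangle .$$

Let $P_j$ be the orthogonal projection onto $V_j$, the span of the coordinates of $X^{(j)}(-1),\dots,X^{(j)}(-L)$. Let $\sigma_je_j$ be the error in predicting $X_1(0)$ from the whole past of $X^{(j)}$. Under the null, $e_0=e_1$. Dropping the index $j$, set

$$E=P\Delta P,\qquad r=P\Delta e,\qquad Q_k(P)=N\langle r,E^{k-2}r\rangle\quad(k\ge2).$$

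Regressing $e$ on $V$ explains the sum of squares $N\langle r,(I+E)^{-1}r\rangle$. The distance from $X_1(0)-\sigma e$ to $V$ is smaller than every power of $1/T$ (Section 6.1). So for each fixed $m$, whenever $I+E$ is invertible,

$$\frac{\mathrm{RSS}}{\sigma^2}=\sum_{t=1}^Ne(t)^2-\sum_{k=2}^{2m+1}(-1)^kQ_k(P)-\mathrm{Rem}_m+o_P(1),\tag{3.2}$$

where $\mathrm{Rem}_m=N\langle z,(I+E)^{-1}z\rangle$ and $z=E^mr$.

**White noise.** Let $\mu_k(n)$ be the mean of $Q_k(P_1)$ when $X$ is $n$-dimensional standard Gaussian white noise.

**Lemma 3.1.** *For each $m\ge3$ there is a polynomial*

$$g(y,c)=\tfrac12-\tfrac16y-\tfrac13c+(\text{terms of degree at least }2),$$

*depending only on $m$, such that for $y\le1$ and $c<1/(2m+1)$,*

$$\sum_{k=2}^{2m+1}(-1)^k\mu_k(n)=N\big[y-c^2g(y,c)\big]+O(1+Ny^{m+1}).$$

*Proof.* See Section 6.3. The term $Ny=nL$ is the usual count of degrees of freedom. The correction arises because each observation occurs in many rows of the design.

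**General dynamics.** The dynamics may move each mean by about $n$, but almost all of this cancels between the two regressions.

**Lemma 3.2.** *Let $y\le1$ and fix $k\ge2$.*

*(i) $\mathbb EQ_k(P_j)=\mu_k(n_j)+\tilde O(n)$, $\ \mathbb EQ_k(P_j)=\tilde O(Ny^{k/2})$, and $\mathrm{Var}\,Q_k(P_j)=\tilde O(nL)$.*

*(ii) If $\mathcal G=0$, then $D_k=Q_k(P_1)-Q_k(P_0)$ satisfies*

$$\mathbb ED_k=\mu_k(n_1)-\mu_k(n_0)+\tilde O(1),\qquad \mathrm{Var}\,D_k=\tilde O(Ly^{k-2}).$$

**Lemma 3.3.** *If $\mathcal G=0$ and $y\to0$, then $(D_2-qL)/\sqrt{2qL}\Rightarrow\mathcal N(0,1)$.*

*Proof.* The two lemmas are proved in Sections 6.4 and 6.5.

We can now state the main result.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.2 hold, let $\mathcal G=0$, and let $nL\le T^{1-\delta}$ for a fixed $\delta>0$. There are numbers*

$$f_T=1-\frac{c^2}{3}+O(yc^2),$$

*depending only on $n,q,L,T,\delta$, such that $\sqrt{qL/2}\,(F-f_T)\Rightarrow\mathcal N(0,1)$.*

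*Proof.* Fix $m\ge3$ with $m\delta>2$. Section 6.4 shows that $\|E\|\to0$ in probability. Hence $0\le\mathrm{Rem}_m\le2Q_{2m+2}(P)$ with probability tending to one, and this is $o_P(1)$ by Lemma 3.2(i). Put

$$\rho_j=1-n_jc+c^2g(n_jc,c).\tag{3.3}$$

For $k\ge3$, Lemma 3.2(ii) gives $D_k-\mathbb ED_k=o_P(\sqrt L)$. Also $\mu_2(n)=nL$. So (3.2) and Lemmas 3.1 and 3.2 give

$$\frac{\mathrm{RSS}_0-\mathrm{RSS}_1}{\sigma_1^2}=N(\rho_0-\rho_1)+(D_2-qL)+o_P(\sqrt L).$$

Since $\sum_te(t)^2=N+O_P(\sqrt N)$, they also give $\mathrm{RSS}_1/(N\sigma_1^2)=\rho_1+o_P(L^{-1/2})$. Lemma 3.3 now proves the claim with

$$f_T=\frac{(\rho_0-\rho_1)/(qc)}{\rho_1/(1-y)}=\frac{1+c^2/6+O(yc^2)}{1+c^2/2+O(yc^2)}.\qquad\square$$

**Corollary 3.1.** *Assume the conditions of Theorem 3.1, and let $z_\alpha=\Phi^{-1}(1-\alpha)$.*

*(i) If $L/T^{4/5}\to\lambda\in[0,\infty]$, the rejection probability of the F-test tends to*

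$$1-\Phi\Big(z_\alpha+\sqrt{q\lambda^5/18}\Big).$$

*In particular, it tends to $\alpha$ if and only if $L=o(T^{4/5})$.*

*(ii) If the critical value is replaced by the upper $\alpha$ quantile of (2.1) under Gaussian white noise with the same $n,q,L,T$, the rejection probability tends to $\alpha$.*

*Proof.* The classical critical value is $1+(z_\alpha+o(1))\sqrt{2/(qL)}$, and $\sqrt{qL/2}\,(1-f_T)\to\sqrt{q\lambda^5/18}$. The equivalence in (i) follows by passing to subsequences. For (ii), Theorem 3.1 applies to white noise with the same $f_T$. $\square$

**Remarks.**

1. Each residual sum of squares exceeds its textbook value by about $\sigma^2L^2/(2N)$. This alone would suggest a threshold of $T^{2/3}$. The leading excess does not depend on $n$, however, and cancels in the numerator of $F$. This cancellation produces the exponent $4/5$.
2. The degrees-of-freedom correction matters. The Wald statistic $N(\mathrm{RSS}_0-\mathrm{RSS}_1)/\mathrm{RSS}_1$ equals $qLF/(1-y)$. In the setting of Theorem 3.1, comparing it with $\chi^2_{qL}$ gives the correct level if and only if $n^2L^3=o(T^2)$.
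3. For a single series, (3.3) is $1-c+c^2/2-c^3/2+O(c^4)$. This agrees through third order with $\sqrt{(1-c)/(1+c)}$, the limit of the empirical product $\prod_{i\le L}(1-1/(T+2-2i))$ used in [6].

## 4 Inconsistency with proportionally many lags

When $L$ is proportional to $T$, the norm of $(I+E)^{-1}$ is unbounded [20], and the preceding remainder estimate fails. We replace it by a lower bound in a weaker norm. For $v_1,\dots,v_\ell\in\mathbb R^n$ let $\hat v(\omega)=\sum_av_ae^{-ia\omega}$. Let $\|\hat v\|_p$ be its $L^p$ norm under the uniform probability measure on the circle.

**Lemma 4.1.** *Let $\varepsilon$ be standard Gaussian white noise of fixed dimension $n$. There are $\gamma,\gamma'>0$ such that, with probability tending to one, every $v$ of length $\ell=\lfloor\gamma N\rfloor$ satisfies*

$$\frac1N\sum_{t=1}^N\Big(\sum_{a=1}^{\ell}v_a^\top\varepsilon(t-a)\Big)^2\ge\gamma'\|\hat v\|_{4/3}^2 .$$

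*Proof.* See Section 6.6. The lemma says that a filter can nearly annihilate the data only if it is concentrated on a small set of frequencies.

**Theorem 4.1.** *Let Assumption 2.1 and (G) hold with $n$ fixed. There are $c_0,C>0$ such that for $L\le c_0T$,*

$$\log\frac{\mathrm{RSS}_0}{\mathrm{RSS}_1}=\log\frac{N-n_0L}{N-nL}+\mathcal G-\frac{qc^3}{3}+\theta c^4+O_P\Big(\frac{(\log T)^C\sqrt L}{N}+\sqrt{\frac{\mathcal G}{N}}\Big),$$

*where $\theta$ is random and $|\theta|\le C$.*

*Proof.* See Section 6.7. Lemma 4.1 bounds the remainder in (3.2) by an $L^4$ norm, which can be estimated by moments.

**Corollary 4.1.** *In the setting of Theorem 4.1, for every $\eta\in(0,1)$ there is $c_\eta>0$ with the following property. If $T^{4/5+\delta}\le L\le c_\eta T$ for a fixed $\delta>0$, then the rejection probability of the F-test tends to $0$ when $\mathcal G\le(1-\eta)qc^3/3$, and to $1$ when $\mathcal G\ge(1+\eta)qc^3/3$.*

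*Proof.* The critical value of $F$ is $1+O(L^{-1/2})$. The test therefore rejects when the left side of Theorem 4.1 exceeds $\log\frac{N-n_0L}{N-nL}+O(\sqrt L/N)$. In the stated range the stochastic error is $o_P(c^3+\mathcal G)$. Choose $c_\eta$ so that $Cc<\eta q/6$. $\square$

Corollaries 3.1 and 4.1 together show that, for a fixed number of Gaussian series, the condition $L=o(T^{4/5})$ is necessary and sufficient for the correct level up to a small constant multiple of $T$.

**Example 4.1.** Let $X_1(t)=\beta X_2(t-1)+\varepsilon(t)$, where $X_2$ and $\varepsilon$ are independent standard Gaussian white noises. Then $\mathcal G=\log(1+\beta^2)$. If $L/N$ tends to a sufficiently small $c_*>0$ and $0<\beta^2\le c_*^3/4$, the F-test misses the edge $X_2\to X_1$ with probability tending to one. The model is correctly specified and has no hidden confounder.

## 5 Conclusion

We determined the lag order at which the Granger F-test loses its nominal level for short-memory series, computed the bias responsible, and showed that white-noise critical values remove it when $nL\le T^{1-\delta}$. For a fixed number of Gaussian series and a small proportion of lags, the same bias makes the test inconsistent.

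The results are asymptotic, and the constant $c_0$ given by the proof is very small. Three cases remain open: lags between $c_0T$ and $T/(n+1)$, growing $n$ with $nL$ proportional to $T$, and the validity of white-noise calibration with proportionally many lags.

## References

[1] S. Anatolyev. Inference in regression models with many regressors. *J. Econometrics*, 2012.

[2] M. T. Bahadori and Y. Liu. An examination of practical Granger causality inference. In *SDM*, 2013.

[3] K. N. Berk. Consistent autoregressive spectral estimates. *Ann. Statist.*, 1974.

[4] P. Biane. Some properties of crossings and partitions. *Discrete Math.*, 1997.

[5] D. R. Brillinger. *Time Series: Data Analysis and Theory*. SIAM, 2001.

[6] P. M. T. Broersen. Finite sample criteria for autoregressive order selection. *IEEE Trans. Signal Process.*, 2000.

[7] W. Bryc, A. Dembo, and T. Jiang. Spectral measure of large random Hankel, Markov and Toeplitz matrices. *Ann. Probab.*, 2006.

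[8] G. Calhoun. Hypothesis testing in linear regression when k/n is large. *J. Econometrics*, 2011.

[9] S. Demko, W. F. Moss, and P. W. Smith. Decay rates for inverses of band matrices. *Math. Comp.*, 1984.

[10] J. Geweke. Measurement of linear dependence and feedback between multiple time series. *JASA*, 1982.

[11] C. W. J. Granger. Investigating causal relations by econometric models and cross-spectral methods. *Econometrica*, 1969.

[12] A. Gupta and M. H. Seo. Robust inference on infinite and growing dimensional time series regression. *Econometrica*, 2023.

[13] C. Hammond and S. J. Miller. Distribution of eigenvalues for the ensemble of real symmetric Toeplitz matrices. *J. Theoret. Probab.*, 2005.

[14] Y. Hong. Testing for independence between two covariance stationary time series. *Biometrika*, 1996.

[15] O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.*, 2001.

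[16] R. Lewis and G. C. Reinsel. Prediction of multivariate time series by autoregressive model fitting. *J. Multivariate Anal.*, 1985.

[17] H. Lütkepohl and D. S. Poskitt. Testing for causation using infinite order vector autoregressive processes. *Econometric Theory*, 1996.

[18] A. Mikusheva and M. Sølvsten. Linear regression with weak exogeneity. arXiv:2308.08958.

[19] J. A. Mingo and R. Speicher. *Free Probability and Random Matrices*. Springer, 2017.

[20] A. Onatski and V. Kargin. The smallest singular value of large random rectangular Toeplitz and circulant matrices. arXiv:2412.17091.

[21] P. Spirtes, C. Glymour, and R. Scheines. *Causation, Prediction, and Search*, 2nd ed. MIT Press, 2001.

## 6 Supplementary Materials

### 6.1 Lag coordinates

Put $K=\lceil\log^2T\rceil$. A quantity is *negligible* if it is $O(T^{-A})$ for every $A$, and $\approx$ denotes equality up to a negligible error in norm.

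We use a standard fact (cf. [9]). Suppose that a symmetric block matrix indexed by an interval of integers is bounded below by a positive constant, and that its blocks decay exponentially away from the diagonal. Then so do the blocks of its inverse, with constants independent of the block size. This follows from the Combes–Thomas argument: conjugation by $\mathrm{diag}(e^{\theta a})$ changes the matrix by $O(|\theta|)$ in norm, so the conjugated inverse stays bounded for small $|\theta|$.

Apply this to the covariance matrix of $X^{(j)}(0),X^{(j)}(-1),\dots$. The first block row of the inverse gives the one-step prediction error. Cholesky normalization turns this error into an orthonormal white noise $\varepsilon^{(j)}$ with $\varepsilon^{(j)}_1(0)=e_j$. Thus $\varepsilon^{(j)}$ is a one-sided filter of $X^{(j)}$ with exponentially decaying coefficients. The converse also holds, because the Wold coefficients are the covariances of $X^{(j)}(h)$ with $\varepsilon^{(j)}(0)$. In particular, $X_1(0)-\sigma_je_j$ has negligible distance from $V_j$.

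Call the span of $\varepsilon^{(j)}(-a)$ *lag $a$*, and write operators as block matrices indexed by lags. Let $P_j^\circ$ project onto lags $1,\dots,L$. Truncating the two filters at $K$ terms shows two things. Unit vectors of $V_j$ have negligible mass outside lags $[1,L+K]$, and unit vectors on lags $[1,L-K]$ have negligible distance from $V_j$. Hence

$$P_j\approx P_j^\circ+B_j,\qquad\|B_j\|\le1,\qquad B_j\text{ supported on lags in }(L-K,L+K].\tag{6.4}$$

Call a symmetric operator *banded* if its blocks $(a,b)$ have norm $O(1)$ and vanish unless $|a-b|=O(K)$ and $|a|,|b|=O(L)$. Since $\varepsilon^{(0)}$ is an exponentially decaying filter of $\varepsilon^{(1)}$, the projection $P_0$ is also banded in the coordinates $\varepsilon^{(1)}$, up to a negligible error.

Next apply the same fact to the covariance matrix of the entire process. This gives a dual process $X^\sharp$ with $\langle X_i^\sharp(t),X_{i'}(t')\rangle=\mathbf 1\{i=i',t=t'\}$. Its last $q$ coordinates are orthogonal to all of $X^{(0)}$ and satisfy Assumption 2.1 with another constant. Let $\xi$ be their normalized innovation. It is a $q$-dimensional orthonormal white noise and a two-sided, exponentially decaying filter of $X$. Therefore

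$$P_0\xi(-a)=0\ \text{ for all }a,\qquad P_1\xi(-a)\approx\xi(-a)\ \text{ for }K<a\le L-K.\tag{6.5}$$

Let $P_*=P_1-P_0$, and let $P_\xi$ project onto $\xi(-1),\dots,\xi(-L)$. Both are projections of rank $qL$. By (6.5) they agree, up to a negligible error, on a subspace of the range of $P_\xi$ of codimension $2qK$. So in trace norm

$$\|P_*-P_\xi\|_{\rm tr}=O(K).\tag{6.6}$$

Under either case of Assumption 2.2, unit vectors of $\mathcal H$ have bounded moments of each order. Negligible changes in the operators above therefore have a negligible effect on all moments considered below. Finally,

$$N\,\mathbb E\langle u,\Delta e_j\rangle^2=O(\|u\|^2)\qquad(u\in\mathcal H).\tag{6.7}$$

Indeed, the two covariance pairings contribute at most $2\|u\|^2$, since the $e_j(t)$ are orthonormal. Under (NG), the fourth cumulant adds a quadratic form in $u$ with an absolutely summable kernel.

### 6.2 Counting diagrams

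A *chain* of order $k$ is a variable $N\langle e,\Delta A_1\Delta\cdots A_{k-1}\Delta e\rangle$ with banded $A_i$. Each *factor* $\Delta$ has a summation time $t_i\in[1,N]$ and a left and a right *slot*. Consecutive factors meet at a *vertex* carrying some $A_i$. The last and first factors meet at the *root*, which carries $ee^\top$ and has lag $0$.

By the product formula [5, Theorem 2.3.2], the joint cumulant of $s$ chains of order $k$ is a sum over partitions of the slots into groups. Each group contributes the cumulant of its variables. The partitions that survive connect all the chains, have no singleton, and have no group consisting of exactly the two slots of one factor. We call them *diagrams*.

A *component* is a maximal set of factors linked by groups. Each has at least two factors. If there are $\kappa$ components, put

$$p=sk-s-\kappa\ \ge\ s(k/2-1).$$

A *pair diagram* has only groups of size two. Under (G) no other diagram contributes. Its *faces* are the cycles formed by alternating vertices and pairs, and its value is

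$$N^{s-sk}\sum_{t_1,\dots,t_{sk}}\ \prod_{\text{faces}}\mathrm{tr}\big(AS^{h}A'S^{h'}\cdots\big).\tag{6.8}$$

Here $A,A',\dots$ are the operators on the face, and $h,h',\dots$ are the time differences across its pairs. Let $\nu$ be the number of faces containing no root. Call the diagram *tight* if $\nu=p+1$.

**Lemma 6.1.** *Let $y\le1$.*

*(a) A pair diagram has $\nu\le p+1$ and value $\tilde O(c^pLn^\nu)$. This is $\tilde O(y^pL)$ unless the diagram is tight.*

*(b) In a tight diagram, every nonzero term of (6.8) has all $h=O(K)$.*

*(c) For $s=1$, replacing $P_j$ by $P_j^\circ$ changes a pair diagram by $\tilde O(c^pn^\nu)$.*

*(d) Under (NG), any other diagram is $\tilde O(c^p)$ for $s=1$, $\tilde O(c^pL)$ for $s=2$, and $\tilde O(c^pL^{(s-1)/2})$ for $s\ge3$.*

*For block diagonal operators, (a) and (d) hold without logarithmic factors.*

*Proof.* (a) Expand the operators into blocks, so that each slot has a lag. A pair joining slots with lags $a,a'$ in factors $i,i'$ forces $t_i-a=t_{i'}-a'$. Given all lags and times, a face contributes $O(1)$ if it contains a root and $O(n)$ otherwise.

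Fix the difference between the two lags at each vertex, which we call its *offset*. There are $\tilde O(1)$ choices of offsets, and only one in the block diagonal case. Let the *step* $d_i$ be the right lag of factor $i$ minus its left lag. The steps determine all lags. They satisfy one equation $\sum d_i=\text{const}$ for each chain. They also satisfy one equation $\sum\pm d_i=0$ for each component, obtained by adding the pair equations around it. Given the steps, the times are determined up to one translation per component.

The equations within each of the two families have disjoint supports. In a linear dependence between the families, a chain and a component that share a factor have coefficients of equal absolute value. Since the diagram is connected, the space of dependences has dimension $\iota\le1$. The steps thus range over an affine space of dimension $p+\iota$, and the value is

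$$\tilde O\big(N^{s-sk}N^\kappa L^{p+\iota}n^\nu\big)=\tilde O(c^pL^\iota n^\nu).\tag{6.9}$$

Adding a constant to all lags on a face without a root preserves every equation, with the times unchanged. These $\nu$ translations are independent, so $\nu\le p+\iota$.

(b) If $\nu=p+1$, the face translations and the time translations of the components span all solutions with zero offsets. Each $h$ vanishes on these solutions. It is therefore a linear function of the offsets, which are $O(K)$.

(c) By (6.4), the difference consists of terms with $B_j$ at some vertex. Such a vertex has a lag within $K$ of $L$. If this lag varies over the affine solution space, fixing it in one of $2K$ ways lowers the dimension by one and saves a factor $L$ in (6.9). If it does not vary, it is a linear function of the offsets and is $O(K)$, so the term vanishes.

(d) Here $n$ is fixed and the white noises have absolutely summable cumulants. We may therefore fix the time differences within each group and sum over them at the end.

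Form a graph whose nodes are the groups and whose edges are the factors, oriented from left slot to right slot. Every cycle gives an equation $\sum\pm d_i=\text{const}$. Let the cycle rank be $\kappa+x$, and let $b\ge1$ be the number of components containing a group of size at least three. All degrees are at least two. So these $b$ components have cycle rank at least two, the others are single cycles, and $x\ge b$.

Let $\iota\le s$ be the dimension of the space of circulations that are constant on each chain. It counts the dependences between the cycle equations and the chain equations. The count in (a) now gives $\tilde O(c^pL^{\iota-x})$, which settles $s\le2$.

For $s\ge3$, order the components, starting with one of the $b$, so that each later one meets a chain met by an earlier one. A circulation as above that vanishes on the earlier components vanishes on some edge of the next. Every component adds at most its cycle rank to $\iota$, and a later component with no bridge adds at most its cycle rank minus one. Hence $\iota-x\le b$.

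If $\iota=s$, the constant flow $1$ is a circulation. Then there are no bridges and $\iota-x\le1$. Otherwise $\iota-x\le\min(b,s-1-b)\le(s-1)/2$. $\square$

### 6.3 Proof of Lemma 3.1

Here $s=1$ and all offsets vanish. Write $a_0=a_k=0$ for the root lag and $a_1,\dots,a_{k-1}\in[1,L]$ for the other lags.

Diagrams with $\iota=0$ have $\nu\le p$ and contribute $O(1)$ by (6.9). We have $\iota=1$ exactly when the signs in each component equation agree, that is, when every pair joins a right slot to a left slot. Such a diagram is a permutation $\pi$ without fixed points, and its equations are

$$t_i-a_i=t_{\pi(i)}-a_{\pi(i)-1}.$$

The components are the cycles of $\pi$. The faces are the cycles of $i\mapsto\pi(i)-1 \pmod k$. Comparing the signs of these two permutations shows that $k-\kappa-\nu$ is even.

**Tight diagrams.** The two cycle counts add up to $k+1$ exactly when the cycles of $\pi$ are the blocks of a noncrossing partition, each in increasing order [4]. These are the tight diagrams. By the proof of Lemma 6.1(b), lags are constant on faces and times are constant on components. The value is thus zero unless the root is alone on its face, which means $\pi(k)=1$. In that case it is $Ny^{k-\kappa}$.

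Let $J$ be the formal sum of $(-1)^ky^{k-\kappa}$ over noncrossing partitions without singletons in which $1$ and $k$ share a block. Let $U$ be the sum over all noncrossing partitions without singletons, including the empty one. Concatenation gives $U=1/(1-J)$. Filling the gaps of the block containing $1$ and $k$ gives

$$J=\sum_{b\ge2}(-1)^b(yU)^{b-1}=\frac{yU}{1+yU}.$$

Hence $(J-y)(1-J)=0$, and so $J=y$. All terms of degree at most $m$ have $k\le2m$. The tight diagrams with $k\le2m+1$ therefore total $Ny+O(Ny^{m+1})$.

**Other diagrams.** Given the lags, a component admits $N-w$ choices of times, where $w\le kL<N$ is the range of its times. The function $w$ is piecewise linear and homogeneous in the lags. Rescale the lags by $L$ and replace the lattice sum by an integral. The value becomes

$$Nn^\nu c^{k-\kappa}\int\prod_{\text{components}}(1-cw)\ +\ O(1).$$

The integral is over $a\in(0,1]^{k-1}$ subject to $\sum_{i\in B}(a_i-a_{i-1})=0$ for each cycle $B$ of $\pi$, with the integer solutions normalized to have unit density. Since $\nu\le k-\kappa-2$, the main term is $Nc^2$ times a polynomial in $y$ and $c$. We define $-Nc^2g(y,c)$ as the signed sum of these terms.

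It remains to find the terms of $g$ of degree at most one. They come from $k-\kappa\le3$. We list the contributions divided by $N$.

For $k-\kappa=2$ we have $\nu=0$, and there are two diagrams.

- For $\pi=(132)$, $w=\max(a_1,a_2)$. The contribution is $c^2-\frac23c^3$.
- For $\pi=(13)(24)$, $a_2=a_1+a_3$, and the two ranges are $a_3$ and $a_1$. The contribution is $\frac12c^2-\frac13c^3+O(c^4)$.

For $k-\kappa=3$ we have $\nu=1$. Each diagram contributes, to leading order, $nc^3$ times the volume of its domain.

- For $k=4$ there are five non-tight 4-cycles, each of volume $1$. The total is $5$.
- For $k=5$, $\pi$ is a transposition times a 3-cycle. The volume is $0$ for the transpositions $(12),(45)$. It is $1$ for $(23),(34),(15)$, where one orientation of the 3-cycle is non-tight. It is $\frac12$ for $(13),(14),(25),(35)$ and $\frac23$ for $(24)$, where both orientations are non-tight. The total is $3+2(2+\frac23)=\frac{25}3$.
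- For $k=6$ there are ten crossing pairings. Their total volume is $\frac72$, by the following table.

| Pairing | Constraints | Volume |
|---|---|---|
| (12)(35)(46) | include $a_2=0$ | 0 |
| (13)(24)(56) | include $a_4=0$ | 0 |
| (15)(23)(46) | $a_3=a_1,\ a_4=a_1+a_5$ | 1/2 |
| (15)(26)(34) | $a_2=a_4=a_1+a_5$ | 1/2 |
| (13)(26)(45) | $a_5=a_3,\ a_2=a_1+a_3$ | 1/2 |
| (16)(24)(35) | $a_5=a_1,\ a_1+a_3=a_2+a_4$ | 2/3 |
| (14)(25)(36) | $a_3=a_1+a_4=a_2+a_5$ | 1/3 |
| (13)(25)(46) | $a_2=a_1+a_3,\ a_4=a_3+a_5$ | 1/3 |
| (14)(26)(35) | $a_3=a_1+a_4,\ a_2=a_1+a_5$ | 1/3 |
| (15)(24)(36) | $a_4=a_1+a_5,\ a_3=a_2+a_5$ | 1/3 |

With the signs $(-1)^k$, the sum is

$$-\Big(c^2-\frac{2c^3}3\Big)+\Big(\frac{c^2}2-\frac{c^3}3\Big)+\Big(5-\frac{25}3+\frac72\Big)nc^3=-c^2\Big(\frac12-\frac y6-\frac c3\Big).\qquad\square$$

### 6.4 Proof of Lemma 3.2

The pair diagrams of $Q_k(P_j^\circ)$ sum to $\mu_k(n_j)$. Part (i) therefore follows from Lemma 6.1(a), (c) and (d). The same bounds cover all diagrams in part (ii) except the tight ones. For these we use (6.8), where by Lemma 6.1(b) only $\tilde O(N^\kappa)$ choices of times matter, all with $h=O(K)$.

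**Faces with a root.** Such a face is a product of terms $\langle e,S^hAS^{h'}A'\cdots e\rangle$. Under the null, $e$ is an innovation of both processes. For $|a|=O(K)$, each of $P_0,P_1,P_0^\circ,P_1^\circ$ fixes $S^ae$ if $a\ge1$ and annihilates it if $a\le0$, up to a negligible error. The face thus has the same value whichever of these projections it carries. It is negligible if it also carries $P_*$.

**Faces without a root.** Let $\tau(A)=\mathrm{tr}(AS^{h_1}\cdots AS^{h_l})$ and $\chi=\mathbf 1\{\sum h_i=0\}$. We claim that

$$\tau(P_j)=n_jL\chi+O(nK),\qquad\tau(P_1)-\tau(P_0)=qL\chi+O(K).\tag{6.10}$$

Both statements hold for $P_j^\circ$, since $\tau(P_j^\circ)=n_j(L-w)\chi$ with $w=O(K)$ independent of $j$. The first then follows for $P_j$ from (6.4).

For the second, change $P_1$ to $P_0$ one position at a time. Each resulting term contains $P_*$ once, and by (6.6) we may replace it by $P_\xi$ at a cost of $O(K)$. Discard $O(K)$ lags at each end of $P_\xi$, again at a cost of $O(K)$. By (6.5), the relevant shifts of the remaining vectors are fixed by $P_1$ and annihilated by $P_0$. Only the term with no $P_0$ survives, and it equals $qL\chi+O(K)$.

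**The mean.** Telescoping over the $\nu$ faces without a root and using (6.10) gives

$$\prod\tau(P_1)-\prod\tau(P_0)=\big((n_1L)^\nu-(n_0L)^\nu\big)\prod\chi+O\big(K(nL)^{\nu-1}\big).$$

The same holds for $P_j^\circ$. So the contribution of a tight diagram to $\mathbb ED_k$ differs from its white-noise contribution by $\tilde O(N^{-p}(nL)^{\nu-1})=\tilde O(y^p)=\tilde O(1)$.

**The variance.** Use the coordinates $\varepsilon^{(1)}$ for both projections, and expand $\mathrm{Cov}(D_k,D_k)$. In a tight diagram, change $P_1$ to $P_0$ in the first chain one vertex at a time. If the resulting $P_*$ lies on a face with a root, the term is negligible. Otherwise its face has trace at most $qL$ in absolute value, and the other faces without a root have trace at most $nL$. The total is $\tilde O(N^{-p}L(nL)^{\nu-1})=\tilde O(Ly^p)$, with $p\ge k-2$. $\square$

**The norm of $E$.** Let $P^+$ project onto lags $[1,L+K]$. Each diagonal entry of $(P^+\Delta P^+)^k$ is $N^{-1}$ times a chain rooted at a coordinate vector, after a shift of the lag origin. Lemma 6.1 gives $\mathbb E\,\mathrm{tr}(P^+\Delta P^+)^k=O(nLy^{k/2})$. When $nL\le T^{1-\delta}$, this tends to zero for a large fixed even $k$. By (6.4), $\|E\|\to0$ in probability.

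### 6.5 Proof of Lemma 3.3

By (6.6) and (6.7), $D_2=Q_2(P_*)=Q_2(P_\xi)+O_P(K)$. Write $Q_2(P_\xi)=\sum_uZ_u^2$, where $u$ runs over the $qL$ coordinates of $\xi(-1),\dots,\xi(-L)$ and $Z_u=\sqrt N\langle u,\Delta e\rangle$. This is a block diagonal chain for the white noise $(e,\xi)$, whose dimension $q+1$ is fixed.

The covariance of $Z_u$ and $Z_v$ is $\mathbf 1\{u=v\}$ plus a fourth-cumulant term whose absolute sum over $u,v$ is $O(1)$. The mean of $Q_2(P_\xi)$ is thus $qL+O(1)$. Its variance is

$$2\sum_{u,v}\mathrm{Cov}(Z_u,Z_v)^2+\sum_{u,v}\mathrm{cum}(Z_u,Z_u,Z_v,Z_v)=2qL+O(1+cL),$$

because the last sum consists of diagrams with $\kappa=1$ and $p=1$. By Lemma 6.1, the cumulant of order $s\ge3$ is $O(L^{(s-1)/2})=o(L^{s/2})$. The standardized cumulants converge to those of $\mathcal N(0,1)$. $\square$

### 6.6 Proof of Lemma 4.1

Let $D$ be a large multiple of $50$, to be chosen depending on $n$. Put $\gamma=1/(2\pi D)$ and $M=N+\ell$. Let $x(t)=\sum_av_a^\top\varepsilon(t-a)$ for $1\le t\le N$, and $x(t)=0$ for $1-\ell\le t\le0$.

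Regard $\varepsilon(1-\ell),\dots,\varepsilon(N)$ as periodic. Its circular convolution with $v$ differs from $x$ only at the $\ell$ times $t\le0$. The unitary discrete Fourier transform therefore gives

$$\hat x_j=G_j^\top W(j),\qquad G_j=(\hat\varepsilon_j,1),\qquad W(u)=\big(\hat v(2\pi u/M),\ \hat b(2\pi u/M)\big),$$

where $\hat b(\omega)$ is a polynomial in $e^{i\omega}$ with real coefficients and degree less than $\ell$. For $0<j<M/2$, the $\hat\varepsilon_j$ are independent standard complex Gaussian vectors. Our bound will hold for all $v$ and $\hat b$ simultaneously.

Let $\mathcal K$ be the class of entire functions $\phi:\mathbb C\to\mathbb C^{n+1}$ with $|\phi(0)|=1$ and $|\phi^{(r)}(0)|\le3^{r+1}$ for all $r$. These satisfy $|\phi^{(r)}(s)|\le3^{r+1}e^{3|s|}$. Let $R\ge1$ be an integer.

**Step 1.** *Each $\phi\in\mathcal K$ has $|\phi(l/D)|\ge e^{-101R}$ for at least half of $l=1,\dots,DR$.*

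Otherwise we can choose $25R$ points of $[0,R]$, at least $1/50$ apart, at which $|\phi|<e^{-101R}$. Interpolate $\mathrm{Re}\langle\phi(s),\phi(0)\rangle$ at these points and evaluate at $0$. The interpolation error is at most

$$3e^{3R}\frac{(3R)^{25R}}{(25R)!}<\frac12.$$

The absolute Lagrange weights sum to at most $(100R)^{25R-1}/(25R-1)!\le e^{100R}$. This gives $1\le\frac12+e^{-R}$, a contradiction.

**Step 2.** *For $D$ large enough and independent $G_1,\dots,G_{DR}$ distributed as above,*

$$\mathbb P\Big[\exists\,\phi\in\mathcal K:\ \max_{l\le DR}|G_l^\top\phi(l/D)|\le e^{-104R}\Big]\le Ce^{-R^2}.\tag{6.11}$$

Truncate Taylor series at degree $O(R)$ and round the coefficients. This shows that $\mathcal K$ contains an $e^{-105R}$-net for the uniform norm on $[0,R]$ of size at most $e^{C_nR^2}$, with $C_n$ independent of $D$.

For a unit vector $w$, the variable $G_l^\top w$ is complex Gaussian, and its variance and the squared modulus of its mean add up to one. Its density on the disc of radius $1/4$ is therefore at most $2/\pi$. Hence $\mathbb P[|G_l^\top w|\le\eta]\le2\eta^2$ for $\eta\le1/4$.

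Except with probability $Ce^{-R^2}$, all $|G_l|\le e^R$. The event in (6.11) then gives a net point $\phi$ with $|G_l^\top\phi(l/D)|\le2e^{-104R}$ for all $l$. By Step 1, for a fixed net point this has probability at most $(8e^{-6R})^{DR/2}\le e^{-DR^2}$. A union bound proves (6.11) when $D\ge C_n+1$.

**Step 3.** For each integer $i\in[0,M/2]$, apply Step 2 to the vectors $G_{i+l}$ if $i\le M/4$, and to $G_{i-l}$ otherwise. Let $R_i$ be the least $R$ for which the event in (6.11) fails, capped at $\lceil\log M\rceil$. With probability tending to one, the event fails at $R_i$ for every $i$.

The $R_i$ have Gaussian tails, and each depends only on frequencies within $O(\log M)$ of $i$. By Chebyshev's inequality, with probability tending to one,

$$\sum_ie^{420R_i}\le CM.\tag{6.12}$$

**Step 4.** We use Kovrijkine's division into good and bad points [15]. Call $u\in\mathbb R$ *good* if $|W^{(r)}(u)|\le(3/D)^r|W(u)|$ for all $r\ge1$. Bernstein's inequality gives $\|W^{(r)}\|_{4/3}\le D^{-r}\|W\|_{4/3}$ over a period. The bad points therefore carry at most a fraction $\sum_{r\ge1}3^{-4r/3}<1/2$ of $\int|W|^{4/3}$. By conjugate symmetry it suffices to consider $u\in[0,M/2]$.

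Let $u$ be good with $W(u)\ne0$, and put $i=\lfloor u\rfloor$. Taylor expansion at $u$ shows that $|W(i)|\ge|W(u)|/2$ and that $s\mapsto W(i\pm Ds)/|W(i)|$ belongs to $\mathcal K$. By Step 3,

$$|W(u)|\le2e^{104R_i}\max_{l\le DR_i}|\hat x_{i\pm l}|\le2e^{105R_i}H_i,\qquad H_i^2=\sum_{0<j<M/2}e^{-|j-i|/D}|\hat x_j|^2.$$

Parseval's identity gives $\sum_iH_i^2\le C\sum_tx(t)^2$. By Hölder's inequality and (6.12),

$$M\|\hat v\|_{4/3}^{4/3}\le C\sum_ie^{140R_i}H_i^{4/3}\le CM^{1/3}\Big(\sum_tx(t)^2\Big)^{2/3}.$$

Rearranging proves the lemma. $\square$

### 6.7 Proof of Theorem 4.1

Take $m=3$ in (3.2). Choose $c_0$ so small that Lemma 3.1 applies, $\rho_j\ge1/2$, and $L+K\le\gamma N$ for both dimensions $n_j$.

For $v\in V_j$, form $\hat v$ from its coordinates at lags $1,\dots,L+K$. The remaining coordinates are negligible relative to $\|v\|$, while $\|\hat v\|_{4/3}\ge\max_a|v_a|\ge\|v\|/(2\sqrt T)$. Lemma 4.1 applied to $\varepsilon^{(j)}$ therefore gives, with probability tending to one,

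$$\langle v,(I+E)v\rangle\ge\tfrac12\gamma'\|\hat v\|_{4/3}^2\qquad\text{for all }v\in V_j.$$

In particular $I+E$ is invertible. By Hölder's inequality,

$$0\le\mathrm{Rem}_3=N\sup_{v\ne0}\frac{\langle v,z\rangle^2}{\langle v,(I+E)v\rangle}\le CN\|\hat z\|_4^2+o_P(1),\qquad z=(P\Delta)^4e.$$

For each of the $n_j$ coordinates of $\hat z$,

$$N\|\hat z_i\|_4^4=N\sum_{a_1+a_2=a_3+a_4}z_{a_1,i}\,z_{a_2,i}\,z_{a_3,i}\,z_{a_4,i}.$$

This expression has sixteen factors $\Delta$, arranged in four paths that start at lag $0$. Reverse the last two paths. With the offsets fixed, the steps again determine all lags and satisfy a single equation $\sum d_i=\text{const}$. For fixed $n$, these are the only properties of a chain used in (6.9) and Lemma 6.1(c). Both therefore apply with $k=16$.

The mean is $O(c^7L)$ for $P^\circ$, and passing to $P$ changes it by $\tilde O(c^7)$. The variance is $\tilde O(c^{14}L)$. Chebyshev's inequality gives $\|\hat z\|_4^4\le Cc^8$ with probability tending to one. Thus $\mathrm{Rem}_3\le CNc^4+o_P(1)$.

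Put $\zeta_j=\langle e_j,\Delta e_j\rangle=O_P(N^{-1/2})$. Lemmas 3.1 and 3.2(i) now give

$$\frac{\mathrm{RSS}_j}{N\sigma_j^2}=\rho_j+\zeta_j+O(c^4)+O_P\big((\log T)^C\sqrt L/N\big).$$

The vector $\sigma_0e_0-\sigma_1e_1$ lies in the past of $X$, so $\langle e_0,e_1\rangle=\sigma_1/\sigma_0$ and $\|e_0-e_1\|^2=2(1-e^{-\mathcal G/2})\le\mathcal G$. By (6.7),

$$\zeta_0-\zeta_1=\langle e_0-e_1,\Delta(e_0+e_1)\rangle=O_P\big(\sqrt{\mathcal G/N}\big).$$

Since $\rho_0-\rho_1=O(c)$, it follows that $\zeta_0/\rho_0-\zeta_1/\rho_1=O_P(\sqrt{\mathcal G/N}+\sqrt L/N)$. Finally, (3.3) gives

$$\log\rho_j=\log(1-n_jc)+\frac{c^2}{2}+\frac{(n_j-1)c^3}{3}+O(c^4).$$

Taking logarithms of the two residual sums of squares and subtracting proves the theorem. $\square$
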